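\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{A Short Proof of Connor's Coalescence Criterion\\ for Multi-server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominated Coupling from the Past for a First Come First Served queue with $c$ servers runs an upper and a lower workload process until they coalesce. \citet{Connor} proved that if no customer arriving by the coalescence time has the same positive waiting time in both processes, then the corresponding pair with any larger number of servers coalesces no later. This note gives a short, self-contained proof, which follows individual customers instead of the coordinates of the workload vector. Under Connor's hypothesis, everyone present at coalescence was served on arrival, so extra servers make no difference to them. The proof also yields a weaker sufficient condition, which involves only the upper process with $c$ servers.
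\end{abstract}

\section{Introduction}

Coupling from the Past \citep{PW} and its dominated form, domCFTP \citep{KM}, produce exact draws from the equilibrium of a Markov chain. \citet{Sigman} applied domCFTP to super-stable $M/G/c$ queues under the First Come First Served (FCFS) discipline. The stable case was treated by \citet{CK}, and renewal arrivals by \citet{BDP} and \citet{BPS}. The faster of Connor and Kendall's two algorithms starts two \emph{sandwiching processes} in the past, one above and one below the queue of interest, and succeeds if they have coalesced by time zero.

Connor and Kendall asked whether a single run could serve for a whole range of values of $c$, a task known as \emph{omnithermal} simulation. The obstacle is that adding a server can delay coalescence \citep[Example~4]{Connor}. The main theorem of \citet[Theorem~6]{Connor} gives a condition on the $c$-server processes under which this cannot happen. Connor's proof, the only one of which we are aware, works with sorted workload vectors. It first shows, by cases, that arrivals preserve an order between vectors of different lengths. It then introduces the time remaining until coalescence, computes the jumps of this process in four further cases using a rule for breaking ties, and compares its values for $c$ and $c+m$ servers by induction.

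We prove the same theorem from two observations about customers. First, adding servers or removing work delays nobody. Second, when the sandwiching processes agree, each customer still present has the same waiting time in both, since otherwise their total workloads would at some point differ. Connor's condition says that these waiting times are zero, and the theorem follows. There is no auxiliary process, and no need to locate a customer within a sorted vector.

Both observations have antecedents. The first is standard: our induction is a form of the one used for a fixed number of servers by \citet[Theorem~3.2]{CK}, following \citet[Chapter~XII]{Asmussen}, and a pathwise comparison between different numbers of servers appears in \citet[Theorem~2]{Moyal}. The second is close to the remark after Theorem~3.2 of \citet{CK}, where total workloads are compared in order to show that a server is idle at coalescence. None of these results is assumed in our proof.

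Section~\ref{sec:setup} defines the sandwiching processes, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:rule} records the stopping rule which the proof suggests, and Section~\ref{sec:variants} allows service durations to be shortened as well.

\section{Sandwiching processes for FCFS queues}\label{sec:setup}

All of our arguments are deterministic. Take finitely many customers, with arrival times $t_1\le t_2\le\dots$ and service durations $S_n\ge0$, and $k\in\{1,2,\dots\}\cup\{\infty\}$ servers, initially idle and working at unit rate. Under FCFS each customer in turn is assigned on arrival to a server with least outstanding work. Customer $n$ begins service at time $J_n$, where $J_1\le J_2\le\dots$, and departs at time $D_n=J_n+S_n$. Neither time depends on later customers. The \emph{residual work} of customer $n$ at time $t\ge t_n$ is
\[
R_n(t)=\min\{S_n,\,(D_n-t)^+\}\,,
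\]
and we call the customer \emph{present} at time $t$ if $t_n\le t$ and $R_n(t)>0$.

The workload vector $V_t$ of \citet{KW} lists the amounts of work outstanding at the $k$ servers in increasing order. (For $k=\infty$ we identify it with its finitely many non-zero coordinates.) For finite $k$, the definition gives
\begin{equation}\label{eq:basic}
V_{t_n-}(1)=J_n-t_n \qquad\text{and}\qquad \sum_{i=1}^k V_t(i)=\sum_{n:\,t_n\le t}R_n(t)\,.
\end{equation}
As in \citet[Section~2]{Connor}, simultaneous arrivals are handled one at a time, so $V_{t_n-}$ denotes the vector found by customer $n$ after all earlier customers have been assigned. The process $V$ is right-continuous. Its positive coordinates decrease at unit rate, and an arrival adds its service duration to a smallest coordinate. Hence $V_t$ and the arrivals after $t$ determine $V_s$ for all $s\ge t$.

Now fix a backoff time $T<0$. The input consists of some \emph{initial} customers, who arrive at time $T$, followed by \emph{new} customers, who arrive during $(T,0]$. In domCFTP the initial customers carry the residual service durations of the dominating process at time $T$, but for us their durations are arbitrary. The sandwiching processes with $k$ servers are the workload vectors of two FCFS queues:
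\begin{itemize}
\item the \emph{upper} process $U^k$ receives this input;
\item the \emph{lower} process $L^k$ receives the same input, with the durations of the initial customers replaced by zero.
\end{itemize}
Thus $L^k$ starts empty; this use of zero durations is borrowed from \citet{CK}. We use the symbols $U^k$ and $L^k$ for the queues as well, and let them drain after time zero. Their \emph{coalescence time} is $T^k=\inf\{t>T: U^k_t=L^k_t\}$. The two processes are right-continuous and stay together once they meet, so for $t\ge T$
\begin{equation}\label{eq:stay}
U^k_t=L^k_t \quad\text{if and only if}\quad t\ge T^k\,.
\end{equation}

\section{Omnithermal coalescence}\label{sec:proof}

\subsection{Comparing queues customer by customer}

\begin{prop}\label{prop:mono}
Consider two FCFS queues with the same arrival times, the second distinguished by primes. If $k'\ge k$ and $S'_n\le S_n$ for all $n$, then $J'_n\le J_n$ and $R'_n(t)\le R_n(t)$ for all $n$ and all $t\ge t_n$.
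\end{prop}

\begin{proof}
A customer who has arrived begins service as soon as fewer than $k$ earlier customers remain:
\begin{equation}\label{eq:start}
J_n=\min\bigl\{s\ge t_n\,:\,\#\{j<n: D_j>s\}<k\bigr\}\,.
\end{equation}
Indeed, while $n$ waits, every server is occupied by an earlier customer. At time $J_n$ the earlier customers who remain are all in service, at distinct servers other than that of $n$.

Suppose inductively that $D'_j\le D_j$ for all $j<n$. Then
\[
\#\{j<n:D'_j>J_n\}\le\#\{j<n:D_j>J_n\}<k\le k'\,,
\]
so $J'_n\le J_n$ by \eqref{eq:start}, and hence $D'_n\le D_n$. Finally, $R_n(t)$ is non-decreasing in both $S_n$ and $D_n$.
\end{proof}

\subsection{Coalescence}

Fix a finite number of servers $c\ge1$. We begin with a situation in which the number of additional servers is plainly irrelevant.

\begin{defn}
A time $t\ge T$ is \emph{clear} if every customer present in $U^c$ at time $t$ is new and began service in $U^c$ on arrival.
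\end{defn}

\begin{prop}\label{prop:clear}
If $t$ is clear, then $T^k\le t$ whenever $c\le k\le\infty$.
\end{prop}

\begin{proof}
Let $P$ be the set of customers present in $U^c$ at time $t$. Let $X$ be either $U^k$ or $L^k$, and compare $X$ with $U^c$ using Proposition~\ref{prop:mono}. No customer outside $P$ is present in $X$ at time $t$. Each $n\in P$ begins service in $X$ on arrival and, being new, has duration $S_n$ there. At time $t$ these customers are therefore in service at distinct servers, and the non-zero coordinates of $X_t$ are exactly the numbers
\[
t_n+S_n-t\,,\qquad n\in P\,,
\]
counted with multiplicity. This list is the same for both choices of $X$, so $U^k_t=L^k_t$.
\end{proof}

\begin{thm}[Theorem~6 of \citealp{Connor}]\label{thm:main}
Suppose that, for every new customer $n$ with $t_n\le T^c$,
\begin{equation}\label{eq:hyp}
U^c_{t_n-}(1)=L^c_{t_n-}(1)\quad\text{implies}\quad U^c_{t_n-}(1)=0\,.
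\end{equation}
Then $T^{c+m}\le T^c$ for all $m\in\{0,1,2,\dots\}\cup\{\infty\}$.
\end{thm}

By \eqref{eq:basic}, condition \eqref{eq:hyp} says that a customer who waits equally long in $U^c$ and $L^c$ does not wait at all. The following lemma, which does not require \eqref{eq:hyp}, shows that the customers who matter do wait equally long.

\begin{lem}\label{lem:same}
If $U^c_t=L^c_t$, then every customer present in $U^c$ at time $t$ is new and has the same waiting time in $U^c$ as in $L^c$.
\end{lem}

\begin{proof}
Delete all arrivals after time $t$. This has no effect on the other customers, and we have $U^c_s=L^c_s$ for all $s\ge t$. Summing coordinates and using \eqref{eq:basic}, with superscripts to indicate the queue,
\[
\sum_n R^U_n(s)=\sum_n R^L_n(s)\,,\qquad s\ge t\,.
\]
Proposition~\ref{prop:mono} gives $R^L_n(s)\le R^U_n(s)$ for each $n$, so these sums agree term by term.

Now let $R^U_n(t)>0$. Then $R^L_n(t)>0$, so customer $n$ is new. In each queue its departure time is the first $s\ge t$ at which its residual work vanishes, so $D^U_n=D^L_n$. Subtracting $t_n+S_n$ shows that the two waiting times are equal.
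\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:stay} and Lemma~\ref{lem:same}, every customer present in $U^c$ at time $T^c$ is new and has the same waiting time in $U^c$ and $L^c$. By \eqref{eq:hyp} that waiting time is zero. So $T^c$ is clear, and Proposition~\ref{prop:clear} gives $T^{c+m}\le T^c$.
\end{proof}

\section{A stopping rule}\label{sec:rule}

The Omnithermal Algorithm of \citet[Section~4]{Connor} doubles the backoff time until it can certify that $U^k_0=L^k_0$ for every $k\ge c$. It accepts $T$ when $T^c\le0$ and either the hypothesis of Theorem~\ref{thm:main} holds or $U^c$ empties during $[T,0]$. By Proposition~\ref{prop:clear}, the same certificate is supplied by a single test:
\begin{quote}
\emph{accept $T$ if $[T,0]$ contains a clear time.}
\end{quote}
To carry it out, run $U^c$ alone, mark the initial customers and all those who have to wait, and look for a moment at which no marked customer is present.

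This test accepts whenever Connor's does: under the hypothesis of Theorem~\ref{thm:main} we have seen that $T^c$ is clear, and any time at which $U^c$ is empty is trivially clear. The converse fails.

\begin{example}
Take $c=2$, $T=-10$ and the five customers below, of whom only the first is initial. The last two rows give their periods of service.
\begin{center}
\begin{tabular}{c|ccccc}
$n$ & 1 & 2 & 3 & 4 & 5\\
\hline
$(t_n,S_n)$ & $(-10,3)$ & $(-9,4)$ & $(-8,5)$ & $(-6,1)$ & $(-3,4)$\\
$U^2$ & $[-10,-7)$ & $[-9,-5)$ & $[-7,-2)$ & $[-5,-4)$ & $[-3,1)$\\
$L^2$ & -- & $[-9,-5)$ & $[-8,-3)$ & $[-5,-4)$ & $[-3,1)$
\end{tabular}
\end{center}
Time $-2$ is clear, since only customer 5 is then present. Throughout $[-10,-2)$ at least one of customers 1 and 3 is present in $U^2$, so Lemma~\ref{lem:same} rules out earlier coalescence and $T^2=-2$. Customer 4 arrives before $T^2$ and waits one unit of time in both queues, so \eqref{eq:hyp} fails. Moreover $U^2$ is never empty during $[-10,0]$.
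\end{example}

The idea of certifying coalescence by an absence of congestion is not new. Proposition~5 of \citet{Connor} treats the case in which nobody waits in $L^c$ during the whole of $[T,T^c]$. For loss systems, \citet{BD} watch a dominating infinite-server queue for an interval during which it stays below capacity and all of its original customers leave. A clear time, by contrast, restricts only the customers present at one instant.

\section{Variants and conclusions}\label{sec:variants}

\citet[Section~5]{Connor} also considers multiplying all service durations by a factor $\beta\in(0,1]$, with the number of servers held fixed. The argument above allows both changes at once, and the factor may vary between customers. Choose any $k\ge c$ and any durations $0\le S'_n\le S_n$, and build upper and lower $k$-server processes from this input. Let $t$ be clear for the original process $U^c$, and let $P$ be as in the proof of Proposition~\ref{prop:clear}. By Proposition~\ref{prop:mono}, in both modified queues nobody outside $P$ is present at time $t$, and everybody in $P$ is served on arrival. The non-zero coordinates of both workload vectors at time $t$ are thus the positive numbers among $t_n+S'_n-t$, $n\in P$. So the modified pair coalesces by time $t$, and in particular by $T^c$ under the hypothesis of Theorem~\ref{thm:main}.

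The proof also explains why one condition suffices for every $m$. Under Connor's hypothesis, all of the processes $U^{c+m}$ and $L^{c+m}$ hold the same customers at time $T^c$, with the same residual work. Apart from the number of idle servers, each of them coincides at that moment with the infinite-server queue started empty at time $T$.

\end{document}
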